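# When is aggregation by depth universal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy sample of permutations can be aggregated by climbing its empirical depth, one elementary move at a time. It has been claimed that the depth of every strongly unimodal distribution increases towards the mode, so that the climb finds it. We ask on which graphs this claim is true, and give the full answer: the Cartesian products of Johnson graphs, cocktail-party graphs, halved cubes, the Schläfli graph and the Gosset graph. An edit distance on permutations of $n\ge16$ items with this property needs at least $(n-5)!/2-2$ elementary moves. We then analyse the Mallows model under the Cayley distance, with dispersion $\theta>0$. Its depth is monotone for all $n$ if and only if $e^\theta$ is an integer. Even so, it never has a spurious local maximum, and for fixed $\theta$ the climb finds the centre in polynomial time.

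## 1 Introduction

Median permutations are hard to compute in the worst case, for the Cayley distance already with three inputs [8]. It is therefore natural to look for statistical assumptions under which local search succeeds. Goibert et al. [11, Proposition 3] proved that the Kendall depth increases towards the median under strict stochastic transitivity. Irurozki and Clémençon [12] extended strong unimodality [7] to the Cayley and Ulam distances. They stated that this assumption alone makes the depth monotone (their Theorem 5), and hence makes depth ascent return the mode (their Theorem 4).

In that generality, both statements fail for all three distances (Section 5). They hold on other graphs, however, and they depend only on the graph of moves.

**Problem statement: universal graphs** On which graphs does every strongly unimodal distribution have a monotone depth? Could a better choice of moves on permutations have this property?

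**Contribution**

- We classify these graphs. For bipartite or edge-transitive graphs, the same list answers the weaker question of when depth ascent always finds the mode (Theorem 4).
- We deduce that such an edit distance on $\mathfrak S_n$ needs $n!/\mathrm{poly}(n)$ moves (Corollary 7).
- For the Mallows–Cayley model we prove the guarantee stated in [12], although monotonicity fails for almost every dispersion (Theorem 9).

**Earlier work** Graphs in which all local medians are global are studied in [2, 3]. That property does not tie the median to the mode, as a path shows. The list of graphs that we obtain is known: Münch [16] showed that it is the class of *reflective* graphs, in a study of Ollivier curvature. What is new here is that a statistical property forces the reflections to exist. We then reach the list through root systems, a classical tool for such classifications [6]. The converse is a reflection argument in the spirit of [10]. We know of no earlier proof about the local maxima of the Mallows–Cayley depth.

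## 2 Preliminaries

Throughout, $\Gamma$ is a finite connected graph with vertex set $V$, $|V|\ge2$, and path distance $d$. A *step* $x\to y$ is an oriented edge. It *points to* $o$ if $d(o,y)=d(o,x)-1$. An *edit distance* is the path distance of the Cayley graph of $\mathfrak S_n$ for a generating set of moves $T=T^{-1}$ that excludes the identity.

### 2.1 Ranking models

**Definition 1** (UNIMODALITY). A function $P:V\to[0,\infty)$ is *weakly unimodal* at $o$ if $P(y)\ge P(x)$ for every step $x\to y$ pointing to $o$. A distribution is *strongly unimodal* at $o$ if it is positive and all these inequalities are strict.

In [12] the condition is written as an equivalence, which gives these strict inequalities on bipartite graphs. An equivalence cannot hold on an edge whose ends are equidistant from $o$, so we leave such edges unconstrained.

If $P$ is weakly unimodal, then $P+\eta2^{-d(o,\cdot)}$ is strongly unimodal after normalization, for every $\eta>0$. Letting $\eta\to0$ will be called *passing to the limit*.

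### 2.2 Depth functions and aggregation

The risk is $L_P(x)=\sum_zP(z)d(x,z)$, and the depth is $\operatorname{diam}\Gamma-L_P(x)$ [11]. For an edge $xy$, put $W_{xy}=\{z:d(x,z)<d(y,z)\}$. The step $x\to y$ points to $o$ exactly when $o\in W_{yx}$, and it raises the depth by

$$L_P(x)-L_P(y)=P(W_{yx})-P(W_{xy}).\tag{1}$$

**Algorithm 1** (depth ascent [12]). Start at any vertex. While some neighbour has strictly larger empirical depth, move to such a neighbour. Return the last vertex.

**Definition 2** (MONOTONE AND UNIVERSAL GRAPHS). The graph $\Gamma$ is *monotone* if, for every $o$ and every $P$ strongly unimodal at $o$, each step pointing to $o$ strictly raises the depth. It is *universal* if, for all such $o$ and $P$, each $x\ne o$ has a strictly deeper neighbour.

Monotone graphs are universal. In a universal graph the centre $o$ minimizes $L_P$.

### 2.3 Minuscule graphs

Let $\Phi$ be a reduced crystallographic root system, possibly reducible. Write $\alpha^\vee=2\alpha/\|\alpha\|^2$, and $s_\alpha$ for the reflection along $\alpha$.

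**Definition 3** (MINUSCULE GRAPHS). Suppose $\langle\lambda,\alpha^\vee\rangle\in\{0,\pm1\}$ for all $\alpha\in\Phi$. The associated *minuscule graph* has the Weyl orbit of $\lambda$ as its vertex set. Two distinct vertices are adjacent if some $s_\alpha$ exchanges them.

Such a graph is a Cartesian product over the irreducible components of $\Phi$. The classification of minuscule weights [5, Ch. VIII, §7.3] gives the factors in Table 1. Types $B_m$ and $C_m$ give only the halved $(m+1)$-cube and $K_{2m}$. Thus every minuscule graph arises from a system in which all roots have $\|\alpha\|^2=2$.

| Type | Graph | Description |
|---|---|---|
| $A_{m-1}$ | Johnson $J(m,k)$ | $k$-subsets of $m$ items; exchange one item |
| $D_m$ | cocktail party | $K_{2m}$ minus a perfect matching |
| $D_m$ | halved cube | binary words of even weight; flip two bits |
| $E_6$ | Schläfli | 27 vertices, degree 16 |
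| $E_7$ | Gosset | 56 vertices, degree 27 |

**Table 1.** The minuscule graphs are the Cartesian products of these graphs.

## 3 Contribution: Classification of monotone graphs

**Theorem 4** (CLASSIFICATION). *A finite connected graph is monotone if and only if it is minuscule. A bipartite or edge-transitive graph is universal if and only if it is minuscule.*

We need two lemmas. The first matches the two sides of every edge.

**Lemma 5** (MATCHING). *If $\Gamma$ is universal, then for each edge $xy$ there is a bijection $\phi:W_{xy}\to W_{yx}$ such that $\phi z$ is adjacent to $z$ and*

$$d(y,\phi z)=d(x,z),\qquad d(x,\phi z)=d(y,z)=d(x,z)+1.\tag{2}$$

*Proof.* Let $S\subseteq W_{xy}$, and let $I$ be the union of all geodesics from $y$ to points of $S$. The indicator of $I$ is weakly unimodal at $y$. Passing to the limit, $y$ minimizes its risk. By (1),

$$|I\cap W_{yx}|\ge|I\cap W_{xy}|\ge|S|.$$

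Hall's theorem gives an injection $\phi:W_{xy}\to W_{yx}$ with $\phi z$ on a geodesic from $y$ to $z$. Since $\phi z\neq z$, we have $d(y,\phi z)\le d(y,z)-1=d(x,z)$.

The same argument applies with $x$ and $y$ exchanged. Hence $\phi$ is a bijection and $\sum_{W_{xy}}d(x,\cdot)=\sum_{W_{yx}}d(y,\cdot)$. It follows that $d(y,\phi z)=d(y,z)-1$ for every $z$, which gives adjacency and (2). □

Call $x\to y$ *safe for $o$* if there is a bijection $\phi:W_{xy}\to W_{yx}$ such that every $z\to\phi z$ is a step pointing to $o$.

**Lemma 6** (SAFE STEPS). *The graph $\Gamma$ is universal if and only if, whenever $x\ne o$, some step from $x$ is safe for $o$. It is monotone if and only if, for every $o$, each step pointing to $o$ is safe for $o$.*

*Proof.* By (1), a safe step strictly raises the depth of every $P$ strongly unimodal at $o$. So both conditions are sufficient.

For necessity, fix $x\neq o$ and put

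$$P_0(z)=2\operatorname{diam}\Gamma-d(o,z)-d(x,z).$$

This function is weakly unimodal at $o$. Passing to the limit gives $L_{P_0}(y)\le L_{P_0}(x)$ for some neighbour $y$ if $\Gamma$ is universal, and for every step $x\to y$ pointing to $o$ if $\Gamma$ is monotone. With $\phi$ from Lemma 5,

$$0\le\sum_{z\in W_{xy}}\big(P_0(\phi z)-P_0(z)\big)=\sum_{z\in W_{xy}}\big(d(o,z)-d(o,\phi z)-1\big).$$

No term is positive, so all terms vanish. □

*Proof (for Theorem 4).* We first set up notation for a universal graph. Let $v_x=d(x,\cdot)\in\mathbb R^V$. For an edge $xy$, let $m=|W_{xy}|$ and

$$\alpha=v_y-v_x=\mathbb 1_{W_{xy}}-\mathbb 1_{W_{yx}}.$$

With $\phi$ from Lemma 5, we have $\|\alpha\|^2=2m$ and

$$\langle v_o,\alpha\rangle=\sum_{z\in W_{xy}}\big(d(o,z)-d(o,\phi z)\big)\le m.\tag{3}$$

The left side does not depend on $\phi$, so equality holds if and only if $x\to y$ is safe for $o$.

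*Monotone graphs are minuscule.* By Lemma 6, applied to both orientations of the edge,

$$\langle v_o,\alpha\rangle=\tfrac12\|\alpha\|^2\ \text{ on }W_{yx},\qquad \langle v_o,\alpha\rangle=-\tfrac12\|\alpha\|^2\ \text{ on }W_{xy}.\tag{4}$$

Take $z\in W_{xy}$ and put $\beta=v_{\phi z}-v_z$. Then (4) gives $\langle\beta,\alpha\rangle=\|\alpha\|^2$. By (2), $x\in W_{z,\phi z}$ and $y\in W_{\phi z,z}$. So (4) for the edge joining $z$ to $\phi z$ gives $\langle\alpha,\beta\rangle=\|\beta\|^2$. Therefore $\beta=\alpha$.

In particular, if $\alpha(o)=0$, every term of (3) vanishes. Together with (4), this gives $\langle v_o,\alpha^\vee\rangle=-\alpha(o)$ for all $o$.

Let $s$ be the involution of $V$ that equals $\phi$ on $W_{xy}$, equals $\phi^{-1}$ on $W_{yx}$, and fixes the other vertices. Then

$$s_\alpha v_z=v_z+\alpha(z)\alpha=v_{sz}.$$

Since $\alpha(so)=-\alpha(o)$, applying this identity twice gives

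$$d(sz,so)=d(z,so)+\alpha(z)\alpha(so)=d(z,o).$$

So $s$ is an automorphism of $\Gamma$.

It follows that the set $\Phi$ of all edge vectors $v_y-v_x$ is stable under its own reflections. The numbers $\langle\beta,\alpha^\vee\rangle$ are integers. Moreover $\Phi$ is reduced, because its vectors have entries in $\{0,\pm1\}$. Thus $\Phi$ is a root system in its span.

By connectivity, all differences $v_z-v_{z'}$ lie in this span. The projections of the $v_z$ onto it are therefore distinct, and they form one Weyl orbit. They pair with every $\alpha^\vee$ in $\{0,\pm1\}$. Each reflection fixes a vertex or sends it to a neighbour, and every edge arises in this way. Hence $\Gamma$ is minuscule.

*Minuscule graphs are monotone.* Take all roots of squared norm 2, and regard vertices as vectors. The steps are $x\to x+\alpha$ with $\langle x,\alpha\rangle=-1$. Such a step lowers $\frac12\|x-o\|^2$ by $\langle o,\alpha\rangle\in\{0,\pm1\}$.

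If $x\ne o$, some root has $\langle x,\alpha\rangle=-1$ and $\langle o,\alpha\rangle=1$. Otherwise a closed Weyl chamber containing $x+o$ would contain both $x$ and $o$, whereas it meets each orbit only once. Consequently $d(o,x)=\frac12\|x-o\|^2$, and every step satisfies

$$d(o,x)-d(o,x+\alpha)=\langle o,\alpha\rangle.\tag{5}$$

For $y=x+\alpha$, the sets $W_{xy}$ and $W_{yx}$ are thus given by $\langle z,\alpha\rangle=-1$ and $\langle z,\alpha\rangle=1$. The map $z\mapsto z+\alpha$ matches them. By (5), if $x\to y$ points to $o$, then so does every step of this matching. Lemma 6 applies.

*Universal graphs that are bipartite or edge-transitive are monotone.* In both cases $m$ is the same for all edges; in the bipartite case it is $|V|/2$. By (2), all the $v_x$ have the same norm. Fix $o$ and put $R(x)=\frac12\|v_x-v_o\|^2$, so that $R(x)-R(y)=\langle v_o,\alpha\rangle$.

A safe step lowers $R$ by $m$. It also points to $o$, because $\phi x=y$ by (2). Following safe steps from $x$ to $o$ gives $R(x)=m\,d(o,x)$. Hence every step pointing to $o$ attains equality in (3), and is safe. □

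We now return to permutations. We use two published facts.

- **(F1)** If $n>10$ and $\mathfrak S_n=AB$ for subgroups $A,B$, then one of them contains the alternating group on some $n-5$ points. This follows from [14, Theorem D].
- **(F2)** If $m\ge5$, $2\le k\le m/2$ and $J(m,k)$ is a Cayley graph, then either $k=2$ and $m\equiv3\pmod4$, or $k=3$ and $m\in\{8,32\}$ [9, 13].

**Corollary 7** (EDIT DISTANCES). *Let $\Gamma$ be the Cayley graph of $\mathfrak S_n$ with moves $T$.*

1. *If $n\ge3$ and all moves are odd permutations, then $\Gamma$ is not universal.*
2. *If $n\ge16$ and $\Gamma$ is monotone, then $|T|\ge(n-5)!/2-2$.*
3. *For every $n\ge3$ there is a monotone example with $|T|=(n-1)!+n-2$.*

*Proof.* (1) The graph is bipartite. If it were universal, it would be minuscule. Every irreducible factor other than $K_2$ contains a triangle, so $n!$ would be a power of 2.

(2) Choose a prime $p$ with $n/2<p\le n-5$. The primes 11, 17 and 29 cover $n\le57$. For larger $n$, use that $(t,6t/5)$ contains a prime when $t\ge25$ [17]. Since $p$ divides $n!$ exactly once, exactly one irreducible factor $\Gamma_1$ has order divisible by $p$.

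The group $\mathfrak S_n$ acts regularly on $\Gamma$. It preserves the root system $\Phi$ built above, so it permutes the factors and respects the decomposition $\Gamma=\Gamma_1\square\Gamma'$. Let $A$ and $B$ be the stabilizers of a vertex of $\Gamma_1$ and of a vertex of $\Gamma'$. Then $\mathfrak S_n=AB$, the order $|A|=|\Gamma'|$ is prime to $p$, and $B$ acts regularly on $\Gamma_1$.

The alternating group in (F1) must therefore lie in $B$. So $\Gamma_1$ is a Cayley graph whose order is a multiple of $(n-5)!/2$, hence of 22. This excludes halved cubes and the two exceptional graphs. It also excludes the graphs of (F2), whose orders are odd, 56 or 4960. Thus $\Gamma_1$ is complete or a cocktail-party graph, and its degree is at least $|\Gamma_1|-2$.

(3) Let $C$ be generated by an $n$-cycle, and let $T$ consist of the non-identity elements of $\mathfrak S_{n-1}\cup C$. The map $\sigma\mapsto(\sigma\mathfrak S_{n-1},\sigma C)$ is an isomorphism onto $K_n\square K_{(n-1)!}$. □

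On minuscule graphs, which include committees of a fixed size, few samples suffice.

**Proposition 8** (SAMPLE SIZE). *Let $\Gamma$ be minuscule of degree $r$, and let $0<\varepsilon\le1$. Suppose $P(y)\ge(1+\varepsilon)P(x)$ for all steps $x\to y$ pointing to $o$. Given $N\ge16(r+1)\varepsilon^{-2}\log(r/\delta)$ independent samples, with probability at least $1-\delta$ every run of Algorithm 1 returns $o$.*

*Proof.* By (5), the steps pointing to $o$ use only the $r$ roots with $\langle o,\alpha\rangle=1$. Such a step raises the empirical depth by the sample mean of $X=\langle\Sigma,\alpha\rangle$, where $\Sigma\sim P$. Fix $\alpha$ and put $p_\pm=\Pr(X=\pm1)$. The matching gives $p_+\ge(1+\varepsilon)p_-$.

Every $z$ with $\langle z,\alpha\rangle\le0$ has a step pointing to $o$ that ends in $\{X=1\}$. If $\langle z,\alpha\rangle=-1$, add $\alpha$. If $\langle z,\alpha\rangle=0$, some root $\beta$ along a geodesic from $z$ to $o$ has $\langle\beta,\alpha\rangle\ge1$. By (5), $\langle o,\beta\rangle=1$ and $\langle z,\beta\rangle=-1$, so we may add $\beta$. Hence $1-p_+\le rp_+$.

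By Chernoff's bound, the sample mean is nonpositive with probability at most

$$\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^N\le\exp\Big(-\frac{N\varepsilon^2}{16(r+1)}\Big).$$

A union bound over the $r$ roots finishes the proof. □

## 4 Contribution: The Mallows–Cayley model

Corollary 7 leaves room for guarantees in particular models. Let $d$ be the Cayley distance, and let $P(\pi)\propto q^{-d(\sigma_0,\pi)}$ with $q=e^\theta>1$.

**Theorem 9** (DEPTH OF THE MALLOWS–CAYLEY MODEL).

1. *If $q$ is an integer, every step pointing to $\sigma_0$ strictly raises the depth.*
2. *If $q$ is not an integer, then for all large $n$ some step pointing to $\sigma_0$ strictly lowers the depth.*
3. *For every $q>1$, a swap that puts a misplaced item in its correct position raises the depth by at least*
$$\gamma=\frac{q-1}{5(q+n-1)}.$$
*Given $N\ge2\gamma^{-2}\log(n!/\delta)$ independent samples, with probability at least $1-\delta$ every run of Algorithm 1 returns $\sigma_0$, after at most $nN$ steps.*

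Take $\sigma_0$ to be the identity. Let $c(\pi)$ be the number of cycles of $\pi$, and write

$$(q)_m=q(q+1)\cdots(q+m-1),\qquad f_m=(q-1)(q-2)\cdots(q-m).$$

Then $P(\pi)=q^{c(\pi)}/(q)_n$. The depth is $F_n(\sigma)-1$, where $F_n(\sigma)=\mathbb E\,c(\sigma^{-1}\Sigma)$ depends only on the cycle type of $\sigma$.

A step pointing to the identity splits one cycle into cycles of lengths $a$ and $b$. If $\mu$ lists the other cycle lengths, the step gains

$$g(a,b;\mu)=F_n(a,b,\mu)-F_n(a+b,\mu),\qquad n=a+b+|\mu|.$$

We write $g(a,b)$ when $\mu$ is empty. The proof reduces to that case, computes it, and bounds its negative part.

Define a Markov chain on states $(a,b;\mu)$, stopped when $\mu$ is empty. Let $k=a+b+|\mu|$, and let $\ell+1$ be the largest part of $\mu$.

- If $\ell=0$, delete this part.
- Otherwise shorten this cycle to length $\ell$. Then, with probability $(k-2)/(q+k-1)$, multiply by a transposition $(i\,j)$. Here $i$ lies in the shortened cycle and $j$ is uniform among the other $k-2$ points.

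In the second case, $a$ becomes $a+\ell$ with probability $a/(q+k-1)$, and $b$ becomes $b+\ell$ with probability $b/(q+k-1)$. Otherwise only $\mu$ changes. Each transition lowers $k$ by one.

**Lemma 10** (REDUCTION). *The value of $g$ along this chain is a martingale.*

*Proof.* Use the Chinese restaurant decomposition $\Sigma=(k\,J)\Sigma'$, where $(k\,k)$ is the identity. Here $\Sigma'$ follows the model on $\mathfrak S_{k-1}$. Independently, $J$ has weight $q$ at $k$ and weight 1 at each $j<k$. Write also $\sigma=(k\,i)\sigma'$ with $\sigma'\in\mathfrak S_{k-1}$, and put $\rho=\Sigma'\sigma'^{-1}$. Then $c(\sigma^{-1}\Sigma)=c((k\,i)(k\,J)\rho)$.

If $i=k$, this gives $F_k(\sigma)=F_{k-1}(\sigma')+q/(q+k-1)$.

Suppose $i<k$, and let $c'$ count cycles on $k-1$ points. The count is $c'(\rho)$ for $J=k$, and $c'(\rho)+1$ for $J=i$. For any other value $J=j$ it is $c'((i\,j)\rho)$, because $(k\,i)(k\,j)=(k\,j)(i\,j)$. Hence

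$$(q+k-1)F_k(\sigma)=1+(q+1)F_{k-1}(\sigma')+\sum_{j<k,\ j\ne i}F_{k-1}((i\,j)\sigma').$$

Apply these formulas to the types $(a,b,\mu)$ and $(a+b,\mu)$, with $k$ in the chosen cycle of $\mu$, and subtract. □

**Lemma 11** (TWO CYCLES). *Let $n=a+b$ and define*

$$\Omega(i,j)=\Big(\frac1{n-i}-\frac1{n-j}\Big)(q)_i(q)_jf_{n-i-j},\qquad t_{ij}=\Omega(i+1,j)-\Omega(i,j+1).$$

*Then*

$$(q)_n\,g(a,b)=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}t_{ij}.\tag{6}$$

*Moreover $t_{ij}=(q)_i(q)_j\,f_{n-1-i-j}\,\kappa_{ij}$, where*

$$\kappa_{ij}=\frac{q+i}{(n-i)(n-i-1)}+\frac{q+j}{(n-j)(n-j-1)}+\frac{(i-j)^2}{(n-i)(n-j)}>0.$$

*Proof.* We expand the cycle count in characters, as is done for cycles of a given length in [1]. Let $H_\lambda$ be the hook product of $\lambda\vdash n$. Let $C_\lambda(x)$ be the product of $x+\text{content}$ over its cells. The Frobenius and hook-content formulas [15] give $x^{c(\pi)}=\sum_\lambda C_\lambda(x)\chi^\lambda(\pi)/H_\lambda$. Convolving two such expansions and differentiating at $x=1$,

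$$(q)_nF_n(\sigma)=\sum_\lambda\frac{C_\lambda(q)C'_\lambda(1)}{H_\lambda}\chi^\lambda(\sigma).$$

Only shapes with at most one cell of content $-1$ contribute. These are $(n)$ and $\lambda=(i,j+1,1^h)$, with $i>j\ge0$ and $i+j+h=n-1$. For the latter,

$$C'_\lambda(1)=(-1)^h\,i!\,j!\,h!,\qquad H_\lambda=\frac{(n-i)(n-j)\,i!\,j!\,h!}{i-j},\qquad C_\lambda(q)=(q)_i(q)_jf_{h+1}.$$

Put $e_{ij}=(-1)^h\big(\chi^\lambda(a,b)-\chi^\lambda(n)\big)$. The trivial character cancels, and so

$$(q)_n\,g(a,b)=\sum_{i>j}e_{ij}\Omega(i,j).$$

In the identity $p_ap_b-p_n=\sum_\lambda(\chi^\lambda(a,b)-\chi^\lambda(n))s_\lambda$, substitute $p_k\mapsto u^k+v^k-1$. By the vanishing and factorization theorems for hook Schur functions [4], $s_\lambda\mapsto0$ when $\lambda_3\ge2$, and

$$s_{(i,j+1,1^h)}\mapsto(-1)^h(u-1)(v-1)\frac{u^iv^j-u^jv^i}{u-v}.$$

The left side of the identity becomes $(u^a-1)(v^b-1)+(u^b-1)(v^a-1)$. Therefore

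$$\sum_{i>j}e_{ij}(u^iv^j-u^jv^i)=(u-v)\sum_{i<a,\ j<b}(u^iv^j+u^jv^i).$$

Apply the linear map $u^iv^j\mapsto\Omega(i,j)/2$. Since $\Omega$ is antisymmetric, this gives (6). The formula for $t_{ij}$ follows from $(q)_{i+1}=(q+i)(q)_i$. □

**Lemma 12** (NEGATIVE TERMS). *Let $n\ge2$. If $0\le w_a\le w_1$ for $1\le a\le n-1$, then*

$$\sum_aw_a\,g(a,n-a)\ge w_1\frac{q-1}{5(q+n-1)}.$$

*Proof.* Put $Z=(q-1)(q)_{n-1}$. The term $t_{0,n-2}$ occurs in (6) for $a=1$. Keeping the last two summands of $\kappa_{0,n-2}$ gives

$$\frac{t_{0,n-2}}Z\ge\frac12+\frac{(n-2)^2}{2n(q+n-2)}.\tag{7}$$

If no $t_{ij}$ is negative, we are done. Otherwise $q<n-1$.

A term with $n-1-i-j=m$ occurs for exactly $m$ values of $a$, and has the sign of $f_m$. The sum of these terms telescopes:

$$m\sum_{i+j=n-1-m}t_{ij}=2m\,\Omega(n-m,0)=\frac{2(n-m)}n(q)_{n-m}f_m.$$

The indices with $f_m<0$ satisfy $q<m\le n-1$, and they all have the same parity. For them,

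$$|f_m|\le(q-1)(\lfloor q\rfloor-1)!\,(m-\lfloor q\rfloor)!\le(q-1)(m-1)!$$

and

$$\frac{(q)_{n-1}}{(q)_{n-m}}\ge(m-1)!\binom{n-1}{m-1}\ge(m-1)!\,(n-1).$$

So the negative terms, counted with multiplicity, have total absolute value at most

$$\frac{2Z}{n(n-1)}\big((n-2)+(n-4)+\cdots\big)\le\frac{n-1}{2n}Z.$$

Subtract this from (7) and use $q<n-1$. What remains is at least $Z\frac{(n-1)^2}{2n(2n-3)}\ge Z/5$. Multiplying by $w_1/(q)_n$ gives the claim. □

*Proof (for Theorem 9).* (1) If $q\ge2$ is an integer, then every $f_m\ge0$ and $f_1>0$. So every term of (6) is nonnegative and $t_{a-1,b-1}>0$. Lemma 10 extends positivity to all $\mu$.

(2) Fix a non-integer $q$; constants below depend on it. Take $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$, so that $i,j\le(n-1)/2$ in (6). We have $|f_m|\asymp m!\,m^{-q}$, $(q)_i\asymp i!\,(i+1)^{q-1}$, $\kappa_{ij}=O(1)$ and $\kappa_{00}=2q/(n(n-1))$. Hence, for some $C$ and all large $n$,

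$$\Big|\frac{t_{ij}}{t_{00}}\Big|\le n^C\,\frac{i!\,j!\,(n-1-i-j)!}{(n-1)!}\le n^C\binom{n-1}{\max(i,j)}^{-1}.$$

The terms with $\max(i,j)\ge C+3$ therefore sum to $o(|t_{00}|)$. Each of the finitely many other pairs $(i,j)\ne(0,0)$ has $\kappa_{ij}=O(n^{-2})$, and so $t_{ij}/t_{00}=O(n^{-i-j})$. Thus

$$g(\lfloor n/2\rfloor,\lceil n/2\rceil)\sim\frac{2q\,f_{n-1}}{n(n-1)(q)_n}.$$

The sign alternates with $n$, so the gain is negative for all large $n$ of one parity. For the other parity, add a fixed point: Lemma 10 gives $g(a,b;(1))=g(a,b)$.

(3) Such a swap gains $g(1,b;\mu)$ for some $b$ and $\mu$. Run the chain from this state to its final state $(A,B)$. By Lemma 10, $g(1,b;\mu)=\mathbb E\,g(A,B)$.

The pair $(a+b,\mu)$ is itself a Markov chain. Condition on its whole trajectory. Whenever $s=a+b$ grows by $\ell$, the increment goes to $a$ with probability $a/s$. The conditional law $w$ of $a$, supported on $\{1,\dots,s-1\}$, then becomes

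$$w'_a=\Big(1-\frac as\Big)w_a+\frac{a-\ell}s\,w_{a-\ell}.$$

The coefficients of the nonzero terms sum to at most $1-1/s$, whether one or both terms are present. Also $w'_1=(1-1/s)w_1$. So the inequalities $w_a\le w_1$, which hold at the start, are preserved. Lemma 12 now gives

$$g(1,b;\mu)\ge\frac{q-1}5\,\mathbb E\Big[\frac{\mathbb 1\{A=1\}}{q+A+B-1}\Big].$$

From a state of size $k$ with $a=1$, the chain keeps $a=1$ with probability at least $(q+k-2)/(q+k-1)$. Hence $\mathbb 1\{a=1\}/(q+k-1)$ is a submartingale, and the last expectation is at least $1/(q+n-1)$. This proves the bound $\gamma$.

Finally, choose one such swap for each $\sigma\ne\sigma_0$. Its empirical gain is a mean of $N$ independent signs with expectation at least $\gamma$. By Hoeffding's inequality, all these gains are positive except with probability at most $n!\,e^{-N\gamma^2/2}\le\delta$. The algorithm can then halt only at $\sigma_0$. Each step raises the empirical depth by at least $1/N$, so there are at most $nN$ steps. □

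## 5 Examples

These examples can be checked by hand. The first three show that the distances of [12] are not universal. Their inequalities are strict, so they survive both the perturbation of Section 2.1 and sampling with large $N$.

**Setting 1: Kendall** The indicator of $\{123,213,231\}$ is weakly unimodal at $123$. The risk is 3 at the centre and 2 at its neighbour $213$.

**Setting 2: Cayley** In $\mathfrak S_3$, give weight 6 to the identity, 5 to each transposition, 4 to one 3-cycle $\sigma$, and 1 to $\sigma^{-1}$. The unnormalized risk is 29 at $\sigma$ and 31 at each of its neighbours. So the ascent can halt at $\sigma$.

**Setting 3: Ulam** Take $I=\{12345,\,23451,\,12453,\,24513,\,24531\}$. In the last two orderings, $245$ is the only increasing triple. Their steps towards $12345$ therefore lead to $23451$ or $12453$, and the indicator of $I$ is weakly unimodal. The risk is 6 at the centre and 5 at its neighbour $23451$. Appending $6,\dots,n$ gives an example for every $n\ge5$.

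**Setting 4: Is every universal graph monotone?** No. Take $\mathbb Z_7$ with moves $\pm2,\pm3$. The step $0\to2$ is safe for $o=2$ and $o=6$, with matching $0\to2,\ 3\to6$. The step $0\to3$ is safe for $o=3$, with matching $0\to3,\ 2\to6,\ 4\to1$. By symmetry and Lemma 6, the graph is universal. It is not monotone, since the only minuscule graph on seven vertices is $K_7$.

## 6 Conclusions and future work

Strong unimodality forces a monotone depth exactly on the minuscule graphs, and no edit distance on permutations with polynomially many moves is among them. Local search can still succeed in a particular model without monotonicity, as it does for Mallows–Cayley.

Two questions remain open here. We have not classified the universal graphs that are neither bipartite nor edge-transitive, for which Lemma 6 gives only a criterion. We also do not know whether the Mallows–Ulam or generalized Mallows–Cayley depth can have a spurious local maximum.
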